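# The Optimal Number of Adaptive Tests for Many AND/OR Phenotypes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In adaptive phenotype testing, each of $k$ phenotypes is the AND or the OR of an unknown set of at most $d$ out of $n$ items, and one test on a subset of the items reports all $k$ phenotypes. Chin, Leung and Yiu solved the problem with $O(d\sqrt k\log n)$ tests and asked for matching upper and lower bounds. We find the optimal number of tests for randomized algorithms, including its leading constant, when $d$ is large. Suppose that $d\to\infty$, $n/d$ outgrows every power of $\log d$, $k\ge2$ and $\log k=o(d)$. Then
$$(2+o(1))\,\min\Big\{n,\ \max\Big\{d\log_2\frac nd,\ \frac{d\log_2k}{\ln2}\Big\}\Big\}$$
tests are necessary and sufficient for the worst input. The upper bound is attained in expectation by an algorithm that never errs. The factor 2 becomes 1 if only OR-phenotypes occur.

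If each phenotype separately has to be identified with probability $2/3$, then $k$ is replaced by $\min\{k,d\}$, and adaptivity gives no asymptotic saving once $k\ge d$. For deterministic algorithms, the optimal number is $\Theta(\min\{n,d\log(nk/d)\})$ whenever $n\ge d\log_2(4d)$ and $k\le2^d$.

## 1 Introduction

A knockout experiment switches off a chosen set of genes and records which phenotypes remain. One experiment shows many phenotypes, so it is natural to search for the genes behind all of them together. Chin, Leung and Yiu [6] formalized this as the *adaptive phenotype testing (APT) problem*. There are $n$ items and $k$ phenotypes, each with at most $d$ *responsible items*. An OR-phenotype appears when some responsible item is in the test, and an AND-phenotype appears when all of them are. The task is to find every responsible set and every mechanism with few tests.

The case of one OR-phenotype is *group testing*, whose cost is well understood. (We write $\log$ for $\log_2$.) In the *adaptive* scenario, a test may depend on earlier results, and $(1+o(1))d\log(n/d)$ tests are necessary and sufficient when $n/d\to\infty$ [4, 11]. In the *non-adaptive* scenario, all tests are fixed in advance. The threshold for recovering a random set of $d\to\infty$ items is then $M(d)$, where
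$$M(k)=\min\Big\{n,\ \max\Big\{d\log\frac nd,\ \frac{d\log k}{\ln2}\Big\}\Big\}.$$
This was proved by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [8] for $d\le n^{1-\Omega(1)}$, and by Bay, Price and Scarlett [5] in general.

The APT problem lies between the two scenarios. A non-adaptive test serves every phenotype, whereas a test adapted to one phenotype may be of little use for another. The general algorithm of [6] takes $4d\lceil\sqrt{k/2}\rceil\lceil\log n\rceil$ tests, and that paper leaves the gap to the lower bound open, even for OR-phenotypes alone.

A related question has been studied for radio networks. Given $k$ *known* sets of size at most $d$, how many tests are needed to isolate each member of each set from the other members? It is known that $O(d\log k)$ suffice, and Ghaffari, Haeupler, Lynch and Newport [10] showed that this order is needed in the worst case. Their result is stated in terms of the size of the network and does not give the constant.

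### 1.1 Our contributions

Let $\mu=1$ if all phenotypes are known to be OR-phenotypes. Let $\mu=2$ if the mechanisms are unknown, in which case we assume $k\ge2$. Our sharp results hold under the condition
$$d\to\infty\quad\text{and}\quad \frac{\log(n/d)}{\log\log d}\to\infty, \tag{A}$$
which covers, for example, $d=n^\theta$ for every fixed $0<\theta<1$. Table 1 lists the results. Each entry is both an upper and a lower bound.

| Type of algorithm | Assumptions | Optimal number of tests |
|---|---|---|
| Randomized, all phenotypes right together | (A), $\log k=o(d)$ | $(1+o(1))\mu M(k)$ |
| Randomized, each phenotype right with probability $2/3$ | (A), any $k$ | $(1+o(1))\mu M(\min\{k,d\})$ |
| Deterministic | (A), $\log k=o(d)$, $\log(n/d)=o(\log k)$ | $(1+o(1))\mu M(k)$ |
| Deterministic | $n\ge d\log 4d$; $k\le2^d$ or $k\le n^{O(1)}$ | $\Theta(\min\{n,d\log(nk/d)\})$ |
| Deterministic | $d\log4d\le n\le d^{O(1)}$, any $k$ | $\Theta(\min\{n,d^2,d\log(nk/d)\})$ |

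Table 1. Optimal numbers of tests

The first row shows a phase transition. Up to $(n/d)^{\ln2}$ OR-phenotypes cost asymptotically no more than a single one. After that, every doubling of $k$ costs $d/\ln2$ tests, until individual testing becomes optimal. The second row joins the two classical thresholds. For OR-phenotypes it equals the adaptive threshold at $k=1$ and the non-adaptive threshold at every $k\ge d$. The last row shows that the first cannot hold for unrestricted $k$.

Two ideas are central. For the upper bound, one non-adaptive stage leaves so few errors that the doubtful items of *all* phenotypes form a single, much smaller APT instance. For the lower bound, we confine the phenotypes to slightly more than $d$ items, about $d\log k$. The tests around any one item then have a description much shorter than $k$, so even an algorithm that knew the input could not adapt them to all phenotypes.

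We also use several known tools. Our first stage is the design of [12] with the decoder of [2], and its analysis by small and large overlaps follows [7]. Counting masked items by a correlation inequality comes from [1, 14], and choosing such items far apart comes from [5, 8]. A union bound over all schedules against a random set system goes back to [3]. We count only tests and make no claim about running time.

## 2 Preliminaries

The items are $[n]=\{1,\dots,n\}$. Phenotype $P_r$ has a hidden set $U_r$ with $1\le|U_r|\le d$, whose size is not given. For an OR-phenotype, $P_r(S)=1$ iff $S\cap U_r\ne\emptyset$. For an AND-phenotype, $P_r(S)=1$ iff $U_r\subseteq S$. A test on $S$ returns $P_1(S),\dots,P_k(S)$. A *stage* is a batch of tests chosen before any of their results is seen. To *identify* $P_r$ is to output $U_r$ and its mechanism. The two mechanisms coincide when $|U_r|=1$.

We consider the least worst-case number of tests with which, on every input,

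- a deterministic algorithm identifies all phenotypes ($T_{\rm det}$);
- a randomized algorithm identifies all phenotypes with probability at least $2/3$ ($T_{\rm all}$);
- a randomized algorithm identifies $P_r$ with probability at least $2/3$, for each $r$ ($T_{\rm each}$).

Clearly $T_{\rm each}\le T_{\rm all}\le T_{\rm det}$, and all three are nondecreasing in $k$. We write "whp" for "with probability $1-o(1)$". The next reduction uses two observations from [6].

**Lemma 1:** An algorithm with $T$ tests for OR-phenotypes gives an algorithm with $2T+2\lceil\log n\rceil$ tests, and the same number of stages, for unknown mechanisms.

**Proof:** For each binary digit, test the items with digit 0 and the items with digit 1. If this digit splits $U_r$, both results are 1 for an OR-phenotype and both are 0 for an AND-phenotype. Otherwise the results differ. So these tests reveal the mechanism whenever $|U_r|\ge2$, and they can be added to the first stage. Run one copy of the algorithm for the OR-phenotypes. Run another for the AND-phenotypes, complementing all tests and results. □

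A *layer* with $B$ buckets is a map $h:[n]\to[B]$. Its tests are the $B$ sets $h^{-1}(b)$. A set $E$ *covers* an item $x$ in a layer if an item of $E\setminus\{x\}$ is in the bucket of $x$. If $B=\lceil u/\ln2\rceil+1$, then
$$(1-1/B)^u\ge e^{-u/(B-1)}\ge1/2. \tag{1}$$
Hence, in a uniformly random layer, a set of at most $u$ items covers a given item with probability at most $1/2$.

Besides Chernoff bounds, we use two standard inequalities. By *Harris' inequality*, increasing events are positively correlated under a product measure. By *McDiarmid's inequality*, a function of $u$ independent variables, each of which can change it by at most $c$, deviates from its mean by more than $\gamma$ with probability at most $2e^{-2\gamma^2/(uc^2)}$.

## 3 APT algorithms for general *k* and *d*

By Lemma 1 it suffices to treat OR-phenotypes. In this section the sets $U_r$ may also be empty.

### 3.1 A deterministic algorithm with two stages

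Fix $1\le\ell\le d$. Algorithm 1 first finds a set of at most $d+\ell$ candidates for each phenotype, as in two-stage group testing [9]. It then isolates the candidates.

**Theorem 1:** Any $k$ OR-phenotypes can be identified deterministically in two stages with at most
$$\Big\lceil\frac{16d^2}{\ell}\ln\frac{en}d\Big\rceil+\Big(\Big\lceil\frac{d+\ell}{\ln2}\Big\rceil+1\Big)\lceil\log k\rceil+d+\ell$$
tests.

**Proof:** Let a random test contain each item independently with probability $1/(2d)$. For disjoint sets $U,Z$ with $|U|\le d$ and $|Z|=\ell$, it avoids $U$ and meets $Z$ with probability at least $\ell/(8d)$. There are at most $(en/d)^{2d}$ such pairs. So some family of $\lceil(16d^2/\ell)\ln(en/d)\rceil$ tests contains such a test for every pair. This family is the first stage.

Let $C_r$ be the set of items that lie in no test negative for $P_r$. Then $U_r\subseteq C_r$ and $|C_r|\le d+\ell$.

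Take $\lceil\log k\rceil$ random layers with $\lceil(d+\ell)/\ln2\rceil+1$ buckets each. Call a pair $(r,x)$ with $x\in C_r$ *bad* if $C_r$ covers $x$ in every layer. By (1), the expected number of bad pairs is at most $d+\ell$. Choose layers with at most this many bad pairs. In the second stage, test these layers, and test the items of the bad pairs individually. For each $r$ and $x\in C_r$, some test now meets $C_r$ exactly in $\{x\}$. Its result tells whether $x\in U_r$. □

### 3.2 A randomized algorithm with the optimal constant

Let $d\to\infty$ and $n/d\to\infty$. Fix $0<\varepsilon<1$ and put
$$B=\lceil d/\ln2\rceil+1,\qquad \Delta=\big\lceil(1+\varepsilon)\max\{\ln(n/d),\log k\}\big\rceil .$$
Note that $\Delta\to\infty$. Algorithm 2 works as follows.

**Stage 1.** Test $\Delta$ independent uniformly random layers with $B$ buckets each. Let $V_r$ be a smallest set whose OR agrees with all results for $P_r$. Let $Q$ be the set of items $x$ such that, for some $r$, we have $x\notin V_r$ and all tests containing $x$ are positive for $P_r$.

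**Stages 2 and 3.** Run Algorithm 1 with both $d$ and $\ell$ replaced by $d'=\lceil\varepsilon d\rceil$, intersecting every test with $Q$. This finds all the sets $U_r\cap Q$.

**Stage 4.** Put $W_r=(U_r\cap Q)\cup(V_r\setminus Q)$. Call $x\in W_r$ *unsettled* if $W_r$ covers $x$ in every layer of Stage 1. Test individually each item that is unsettled for some $r$.

If a candidate set in Stage 2 has more than $2d'$ items, or if Stage 4 would need more than $d$ tests, we *restart*: we solve the whole problem by Algorithm 1 with $\ell=d$.

Algorithm 2 is always correct. The candidate sets of Stage 2 always contain the sets $U_r\cap Q$, so Stage 3 is correct whenever it is carried out. By the definition of $Q$ we have $U_r\subseteq V_r\cup Q$, and hence $U_r\subseteq W_r$. Every $x\in W_r$ is the only item of $W_r$ in some test of Stage 1 or Stage 4, and that test decides whether $x\in U_r$.

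It remains to show that a restart is unlikely. Let $H_2$ be the binary entropy function. Choose constants $0<\delta<1/2$ and $c>0$ with $1-H_2(\delta)=1/(1+\varepsilon)+c$, and let $\eta=e^{-10/\delta}$. The next two lemmas are proved in the Appendix. All estimates are uniform over the input.

**Lemma 2:** Whp, for every set $E$ with $|E|\le\eta d$, at most $|E|/2$ items outside $E$ are covered by $E$ in $\delta\Delta$ or more layers.

**Lemma 3:** Whp, $|U_r\setminus V_r|\le\eta d$ for all $r$.

Call $x\in U_r$ *weak* if there are fewer than $\delta\Delta$ layers in which $U_r$ does not cover $x$. Let $b_r$ be the number of weak items of $U_r$. By (1) and the binomial tail bound,
$$\mathbb E\,b_r\le d\,2^{-(1-H_2(\delta))\Delta}\le (d/k)\,2^{-c\Delta}. \tag{2}$$
By Markov's inequality, $\sum_rb_r\le d/\Delta$ whp.

**Lemma 4:** If the conclusions of Lemmas 2 and 3 hold, then for every $r$ we have $|V_r\setminus U_r|\le|U_r\setminus V_r|\le2b_r$, and $W_r$ has at most $4b_r$ unsettled items.

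**Proof:** Put $E=V_r\setminus U_r$. Since $|V_r|\le|U_r|$, we have $|E|\le|U_r\setminus V_r|\le\eta d$. An item of $U_r\setminus V_r$ that is not weak is the only item of $U_r$ in at least $\delta\Delta$ tests. These tests are positive, so each of them meets $E$. Lemma 2 gives
$$|U_r\setminus V_r|\le b_r+|E|/2\le b_r+|U_r\setminus V_r|/2,$$
which proves the first claim.

Next put $E'=W_r\setminus U_r\subseteq E$. An unsettled item lies in $E'$, or is weak, or is covered by $E'$ in at least $\delta\Delta$ layers. By Lemma 2 there are at most $|E'|+b_r+|E'|/2\le4b_r$ such items. □

The set $Q$ can be large. What matters is that it contains few responsible items of each phenotype.

**Lemma 5:** Whp, $|U_s\cap Q|\le\varepsilon d$ for all $s$.

**Proof:** Call $x$ *hidden* if, for some $r$, we have $x\notin U_r$ and $U_r$ covers $x$ in every layer. An item of $Q$ is hidden or belongs to some $U_r\setminus V_r$. By Lemma 4, whp at most $2d/\Delta=o(d)$ items are of the second kind. So it suffices to show that whp no $U_s$ contains $\varepsilon d/2$ hidden items.

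Fix an integer $j>(2+\varepsilon)/\varepsilon$. Take a set $X=\{x_1,\dots,x_j\}$ and indices $r_1,\dots,r_j$ with $x_a\notin U_{r_a}$. Consider one layer. Whp the items of $X$ lie in distinct buckets, and then $x_a$ can be covered by $U_{r_a}$ only through $U_{r_a}\setminus X$. By (1) and McDiarmid's inequality, whp each set $U_{r_a}\setminus X$ occupies at most a fraction $1/2+o(1)$ of the buckets. The buckets of $X$ are independent of those of the other items. Hence, with probability at most $2^{-j}+o(1)\le2^{1-j}$, every $x_a$ is covered by its set $U_{r_a}$.

The layers are independent. So the expected number of $j$-subsets of $U_s$ consisting of hidden items is at most $\binom djk^j2^{-(j-1)\Delta}$. If $U_s$ has $\varepsilon d/2$ hidden items, it has $\Omega\big(\binom dj\big)$ such subsets. Markov's inequality and a union bound over $s$ give failure probability $O(k^{j+1}2^{-(j-1)\Delta})$. This is $o(1)$, because $k\le2^{\Delta/(1+\varepsilon)}$ and $(j+1)/(1+\varepsilon)<j-1$. □

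**Theorem 2:** Let $d\to\infty$ and $n/d\to\infty$, and let $k$ be arbitrary.

(i) There is a randomized algorithm that always identifies all phenotypes. On every input it uses at most $(1+o(1))\mu M(k)$ tests, both in expectation and whp. Whp it uses at most four stages.

(ii) There is a randomized non-adaptive algorithm with $(1+o(1))\mu M(d)$ tests that identifies any given phenotype whp.

**Proof:** Let $\mu=1$. Stage 1 takes
$$B\Delta=(1+\varepsilon+o(1))\max\Big\{d\log\frac nd,\ \frac{d\log k}{\ln2}\Big\}$$
tests. By Theorem 1, Stages 2 and 3 take $O(\varepsilon d\Delta)$ tests, with an absolute implied constant. Stage 4 takes at most $d$ tests. A restart costs $O(d\Delta)$ tests, and by Lemmas 2 to 5 it has probability $o(1)$. Let $\varepsilon$ tend to 0 slowly, and test all items individually if that is cheaper. This proves (i).

For (ii), run only Stage 1, with the value of $\Delta$ that belongs to $k=d$, and output the sets $V_r$. For any given phenotype, (2) shows that $b_r=0$ whp. Lemmas 2 to 4, applied to that phenotype, then give $V_r=U_r$ whp. Again we let $\varepsilon\to0$ and use individual tests if they are cheaper.

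The case $\mu=2$ follows from Lemma 1, since $\log n=o(d\log(n/d))$. □

## 4 Lower bounds for general *k* and *d*

In both arguments below the input is random. By averaging over the random bits of an algorithm, it is enough to consider deterministic algorithms.

### 4.1 The counting bound

**Lemma 6:** Let $d\to\infty$ and $n/d\to\infty$, and fix $\varepsilon>0$. An algorithm with at most $(1-\varepsilon)\mu d\log(n/d)$ tests has an input on which it identifies all of $P_1,\dots,P_\mu$ with probability $o(1)$.

**Proof:** Keep the other phenotypes fixed. If $\mu=1$, choose $U_1$ uniformly among the $\binom nd\ge(n/d)^d$ sets of size $d$. Then $T$ tests have at most $2^T$ result sequences.

If $\mu=2$, let $P_1$ be an OR-phenotype and $P_2$ an AND-phenotype. Choose $U_1$ and $U_2$ independently and uniformly among the $d$-sets containing item 1. A test containing item 1 gives $P_1=1$, and any other test gives $P_2=0$. So there are again at most $2^T$ result sequences, but now there are $\binom{n-1}{d-1}^2\ge(n/d)^{2d-2}$ inputs. □

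### 4.2 Many phenotypes defeat every choice of tests

In this subsection we assume
$$k\to\infty,\quad n/d\to\infty,\quad \log k=o(d),\quad \log\log d=o(\log k). \tag{3}$$
Fix $0<\varepsilon<1/2$, and put
$$K=\ln k,\qquad G=\min\Big\{n,\frac{dK}{(\ln2)^2}\Big\},\qquad N=\min\{n,\lceil3dK\rceil\},\qquad p=\Big(1-\frac\varepsilon4\Big)\frac dN .$$
Then $G\le N$, $p\to0$ and $1/p\le4K$.

Each $U_r$ contains each item of $[N]$ independently with probability $p$, and contains no other item. The phenotypes form $\mu$ fixed *classes*. If $\mu=2$, one class consists of $\lceil k/2\rceil$ OR-phenotypes and the other of $\lfloor k/2\rfloor$ AND-phenotypes. By the Chernoff bound, $1\le|U_r|\le d$ holds for all $r$ except with probability $ke^{-\Omega(d)}=o(1)$.

The *effective set* of a test $S$ is $S\cap[N]$ for the OR class and $[N]\setminus S$ for the AND class. The result for $P_r$ says exactly whether the effective set meets $U_r$. Given a family of tests, call $x\in U_r$ *masked* if no effective set meets $U_r$ exactly in $\{x\}$. Removing a masked item from $U_r$ changes no result.

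We need three more parameters:
$$w=\lceil2K/p\rceil,\qquad z=\lceil w\ln N\rceil,\qquad m=\Big\lceil\frac{\varepsilon^2N}{8w^6}\Big\rceil .$$
By (3), the quantities $w$, $z$ and $\ln N$ are all $k^{o(1)}$. Also $N\le mk^{o(1)}$ and $w=o(N)$. A set is *small* if it has at most $w$ items, and *large* otherwise.

A *pattern* consists of items $x_1,\dots,x_m\in[N]$ and, for each $i$, a list of at most $w^2$ small subsets of $[N]\setminus\{x_i\}$, such that:

(a) the $m$ sets formed by $x_i$ together with all items on its list are pairwise disjoint;

(b) for each $i$, the product of $1-(1-p)^{|A|}$ over the sets $A$ on the list of $x_i$ is at least $k^{-1+\varepsilon/4}$.

There are at most $(N+1)^{m(w^3+1)}=\exp(mk^{o(1)})$ patterns.

**Lemma 7:** For large $k$, every family $\mathcal S$ of at most $(1-\varepsilon)G$ small subsets of $[N]$ has a pattern with the following property. Each set of $\mathcal S$ that contains $x_i$ also contains a set on the list of $x_i$.

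**Proof:** Let $t=|\mathcal S|$. Delete from all sets the items that lie in more than $w^2$ of them. At most $t/w\le N/w$ items are deleted, so $N'=(1-o(1))N\ge t$ items remain. Let $s$ be the number of trimmed sets that are singletons, and let $Y$ be the set of remaining items that lie in no singleton. Then $|Y|\ge N'-s\ge\varepsilon N/2$. For $x\in Y$ define
$$\varphi(x)=-\sum_{S\ni x}\ln\big(1-(1-p)^{|S|-1}\big),$$
where $S$ ranges over the trimmed sets.

Consider a trimmed set of size $j\ge2$, and put $y=(1-p)^{j-1}$. We have $j-1\le\ln(1/y)/p$ and $1-y\ge p$. Using the elementary inequality $\ln y\,\ln(1-y)\le(\ln2)^2$, the set contributes to $\sum_{x\in Y}\varphi(x)$ at most
$$-j\ln(1-y)\le\frac{(\ln2)^2}p+\ln\frac1p=(1+o(1))\frac{(\ln2)^2}p .$$
There are at most $t-s$ such sets, and $(t-s)/(N'-s)\le t/N'$. So the average of $\varphi$ on $Y$ is at most
$$(1+o(1))\frac{(\ln2)^2\,t}{pN}\le(1+o(1))\frac{1-\varepsilon}{1-\varepsilon/4}K\le\Big(1-\frac\varepsilon2\Big)K .$$
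By Markov's inequality, at least $\varepsilon|Y|/4\ge\varepsilon^2N/8$ items of $Y$ have $\varphi(x)\le(1-\varepsilon/4)K$.

For a remaining item $x$, let $\Gamma(x)$ consist of $x$ and all items that share a trimmed set with it. Then $|\Gamma(x)|\le w^3$, and $x'\in\Gamma(x)$ iff $x\in\Gamma(x')$. Thus $\Gamma(x)$ meets at most $w^6$ of the sets $\Gamma(x')$. We can therefore greedily choose $m$ items with $\varphi\le(1-\varepsilon/4)K$ whose sets $\Gamma$ are disjoint. The list of $x_i$ consists of the sets $S\setminus\{x_i\}$ for the trimmed sets $S\ni x_i$. □

The next lemma holds for all families of tests simultaneously. In particular, the tests may be chosen with full knowledge of the input.

**Lemma 8:** Whp the sets $U_1,\dots,U_k$ have the following property. For every family of at most $(1-\varepsilon)\mu G$ tests, there is a class in which some phenotype has a masked item. If $k\le d$, there is a class in which all but fewer than $k/K$ phenotypes have a masked item.

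**Proof:** We first bound the effect of large sets. A fixed $w$-subset of $[N]$ meets $U_r$ in at most one item with probability at most $(1+wp)(1-p)^{w-1}\le1/k$. This happens for $z$ or more indices $r$ with probability at most $\binom kzk^{-z}\le1/z!$. There are at most $N^w\le e^z$ such subsets, and $e^z/z!\to0$. Hence whp:

(L) every large subset of $[N]$ meets $U_r$ in exactly one item for fewer than $z$ indices $r$.

Now fix a pattern. Call $(r,i)$ *blocked* if $x_i\in U_r$ and $U_r$ meets every set on the list of $x_i$. By Harris' inequality and (b), this has probability at least $pk^{-1+\varepsilon/4}\ge k^{-1+\varepsilon/5}$. By (a), these events are independent over all pairs $(r,i)$.

Let $\mathcal J$ consist of the classes and, if $k\le d$, of all sets of at least $k/K$ indices. For $J\in\mathcal J$, the expected number of blocked pairs with $r\in J$ is at least $mk^{\varepsilon/5}/K\ge mk^{\varepsilon/6}$. So the actual number is at least $mk^{\varepsilon/6}/2>2Nz$, except with probability $\exp(-mk^{\varepsilon/6}/8)$.

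If $k>d$, then $|\mathcal J|\le2$. If $k\le d$, then $|\mathcal J|\le2^k\le2^N=\exp(mk^{o(1)})$. A union bound over the patterns and over $\mathcal J$ shows that whp:

(P) for every pattern and every $J\in\mathcal J$, more than $2Nz$ blocked pairs have $r\in J$.

Assume (L) and (P), and take any family of at most $(1-\varepsilon)\mu G\le2N$ tests. Since $w<N/2$, a test cannot have a small effective set for two classes. So some class has at most $(1-\varepsilon)G$ small effective sets. Apply Lemma 7 to them, and let $J\in\mathcal J$ be a subset of this class.

If $(r,i)$ is blocked and $r\in J$, no small effective set meets $U_r$ exactly in $\{x_i\}$. By (L), the large effective sets do this for at most $2Nz$ pairs in total. By (P), some blocked pair is left, so some phenotype in $J$ has a masked item.

Taking $J$ to be the whole class proves the first claim. If $k\le d$, it follows that the phenotypes of the class without a masked item do not form a member of $\mathcal J$. This proves the second claim. □

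**Theorem 3:** Assume (3), and consider a randomized adaptive algorithm with at most $(1-\varepsilon)\mu G$ tests.

(i) On some input, it identifies all phenotypes with probability $o(1)$.

(ii) If $k\le d$, then on some input it identifies some phenotype with probability at most $1-1/\mu+o(1)$.

**Proof:** Run a deterministic algorithm on the random input above. On inputs that violate $1\le|U_r|\le d$, stop it at the same test limit with an arbitrary output. Masked items refer to the tests actually performed.

Fix $r$, and consider the inputs on which the output for $U_r$ is right and $U_r$ has a masked item. Map each such input to the one obtained by removing the smallest masked item from $U_r$. No result changes, so the algorithm performs the same tests and gives the same output. The removed item is determined by these tests and this output, so the map is injective. It multiplies probabilities by $(1-p)/p$. Hence these inputs have total probability at most $p/(1-p)=o(1)$.

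The same bound holds for the inputs on which all outputs are right and some phenotype has a masked item. Here we apply the map to the first such phenotype, which is again determined by the tests and the output.

By Lemma 8, all outputs are therefore right with probability $o(1)$. If $k\le d$, the expected number of right outputs is at most
$$\big(k-\lfloor k/\mu\rfloor\big)+\frac kK+\frac{kp}{1-p}+o(k)=\Big(1-\frac1\mu+o(1)\Big)k .$$
The input is legal whp, so both claims follow by averaging. □

### 4.3 The optimal number of tests

**Theorem 4:** Assume (A).

(i) If $\log k=o(d)$, then $T_{\rm all}=(1+o(1))\mu M(k)$. For fixed $\varepsilon>0$, every algorithm with at most $(1-\varepsilon)\mu M(k)$ tests succeeds with probability $o(1)$ on some input.

(ii) For every $k$, $T_{\rm each}=(1+o(1))\mu M(\min\{k,d\})$. For $k\ge d$ this is attained by a non-adaptive algorithm.

(iii) If $\log k=o(d)$ and $\log(n/d)=o(\log k)$, then $T_{\rm det}=(1+o(1))\mu M(k)$.

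**Proof:** The upper bounds in (i) and (ii) are Theorem 2. For (iii), use Lemma 1 with individual tests or with Theorem 1, taking $\ell=\lceil\varepsilon d\rceil$ and letting $\varepsilon\to0$ slowly.

For the lower bounds, note that $M(k)=\max\{d\log(n/d),G\}$. If the first term is the larger one, Lemma 6 applies. It covers (ii) as well, since two events of probability at least $2/3$ occur together with probability at least $1/3$. Otherwise $\log k\ge\ln(n/d)$, so (A) and $\log k=o(d)$ imply (3), and Theorem 3 applies. In (ii) we first reduce $k$ to $\min\{k,d\}$, and we use $1-1/\mu<2/3$. □

Part (i) also shows that the expected number of tests in Theorem 2(i) is optimal, under the assumptions of (i), among algorithms that never err.

**Theorem 5:** Let $n\ge d\log4d$, and let $C$ be a constant. If $k\le2^d$ or $k\le n^C$, then
$$T_{\rm det}=\Theta(\min\{n,\ d\log(nk/d)\}).$$
If $n\le d^C$, then for every $k$,
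$$T_{\rm det}=\Theta(\min\{n,\ d^2,\ d\log(nk/d)\}).$$
The implied constants depend only on $C$.

**Proof:** Lemma 1, individual testing and Theorem 1 with $\ell=d$ give the upper bound $O(\min\{n,d\log(nk/d)\})$. For $d\ge2$, Kautz and Singleton [13] construct $O(d^2\lceil\log n/\log d\rceil^2)$ non-adaptive tests that identify every OR-phenotype with at most $d$ items. This is $O(d^2)$ when $n\le d^C$.

Counting gives $T_{\rm det}\ge d\log(n/d)$. We claim that also $T_{\rm det}=\Omega(\min\{n,d\log k\})$ for $2\le k\le2^d$. Suppose instead that $\theta=T_{\rm det}/\min\{n,d\log k\}$ tends to 0 along some sequence of parameters. Since $T_{\rm det}\ge d\log\log4d\ge d$, we get
$$n/d\ge1/\theta,\qquad \log k\ge(\log\log4d)/\theta .$$
So $k'=\lceil k^{\sqrt\theta}\rceil\le k$ satisfies (3). Theorem 3 for $k'$ OR-phenotypes gives $T_{\rm det}\ge\frac12\sqrt\theta\,\min\{n,d\log k\}$, a contradiction.

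This settles the case $k\le2^d$. For larger $k$, monotonicity gives $T_{\rm det}=\Omega(\min\{n,d^2\})$, which completes the second statement. Finally, if $2^d<k\le n^C$, then $d<C\log(n/d)+C\log d$. This implies $d=O(\log(n/d))$ and $\log k=O(\log(n/d))$, so the counting bound suffices. □

## 5 Conclusions

Under (A) and $\log k=o(d)$, the randomized cost of adaptive phenotype testing is asymptotically $\mu M(k)$. For deterministic algorithms we found the order of growth in the ranges of Theorem 5, and the constant in the range of Theorem 4(iii).

Several questions remain. We have not determined the constant for bounded $d$, or the deterministic constant when $\log k=O(\log(n/d))$. We have not determined the order of growth when $k$ exceeds both $2^d$ and every power of $n$, while $n$ exceeds every power of $d$. At its upper end, this range contains classical zero-error non-adaptive group testing. Our lower bounds concern the worst input, and the cost for independent random phenotypes spread over all $n$ items may be different. A polynomial-time algorithm with the optimal constant would also be of interest.

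## Appendix

We keep the notation of Section 3.2. Recall that $d,\Delta\to\infty$, that $k\le2^\Delta$, and that $\ln(n/d)\le\Delta/(1+\varepsilon)\le(1-\varepsilon/2)\Delta$.

### A.1 Proof of Lemma 2

Fix $E$ with $1\le j=|E|\le\eta d$, and put $i=\lfloor j/2\rfloor+1$. Condition on the buckets of the items of $E$. Each item outside $E$ is then covered in at least $\delta\Delta$ layers with probability at most $2^\Delta(j/d)^{\delta\Delta}$, independently of the others.

Since $i>j/2$, there are at most $(en/j)^j(en/i)^i\le\big(2(en/j)^3\big)^i$ ways to choose $E$ and $i$ further items. So the lemma fails for size $j$ with probability at most
$$\Big(2e^3\,(n/d)^3\,2^\Delta\,(j/d)^{\delta\Delta-3}\Big)^i\le\Big(2e^3e^{4\Delta}\eta^{\delta\Delta/2}\Big)^i=\big(2e^3e^{-\Delta}\big)^i,$$
once $\delta\Delta\ge6$. Each value of $i$ arises from at most two values of $j$, so the sum over $j$ is $o(1)$. □

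### A.2 Proof of Lemma 3

Let $H$ be the binary entropy function in natural units. We use $\binom ab\ge e^{aH(b/a)}/(a+1)$ and
$$H(y)\ge2y\ln(1/y)\qquad(1/2\le y\le1). \tag{4}$$
Inequality (4) holds because the difference $y\ln y-(1-y)\ln(1-y)$ is concave on this interval and vanishes at both ends.

The function $F(a,b)=aH(b/a)$ is uniformly continuous on $0\le b\le a\le1$. Choose a constant $0<\gamma\le\varepsilon/16$ such that changing each argument by at most $\gamma$ changes $F$ by at most $\varepsilon\eta/32$.

Fix $r$, and write $U=U_r$ and $\lambda=1-1/B$. In a given layer, let $f(I)$ be the fraction of buckets that contain no item of $I$. Its mean is $\lambda^{|I|}$. Call the layer *typical* for $I\subseteq U$ if $|f(I)-\lambda^{|I|}|\le\gamma$. By McDiarmid's inequality, a layer is not typical with probability at most $2e^{-2\gamma^2d}$. So some $I\subseteq U$ has $\gamma\Delta$ or more layers that are not typical with probability at most
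$$2^d\,2^\Delta\big(2e^{-2\gamma^2d}\big)^{\gamma\Delta}=e^{-\Omega(d\Delta)}=o(1/k).$$
Condition on buckets for the items of $U$ for which this does not happen.

Fix a set $V$ with $|V|\le|U|$ and $j=|U\setminus V|>\eta d$. Put $I=U\cap V$. In one layer, consider the $Bf(I)$ buckets that contain no item of $I$. The subset of them that also contains no item of $V\setminus U$ has a distribution invariant under permutations of these buckets. For $V$ to give the same results as $U$, this subset must be one particular set of size $Bf(U)$. This has probability at most $1/\binom{Bf(I)}{Bf(U)}$.

By (1), $\lambda^j\ge\lambda^{|U|}\ge1/2$. So (4) gives
$$F(\lambda^{|I|},\lambda^{|U|})=\lambda^{|I|}H(\lambda^j)\ge2\lambda^{|U|}\,j\ln(1/\lambda)\ge j/B .$$
In a layer typical for both $I$ and $U$, and for large $d$, it follows that
$$\ln\binom{Bf(I)}{Bf(U)}\ge j-\frac{\varepsilon\eta B}{32}-\ln(B+1)\ge\Big(1-\frac\varepsilon8\Big)j .$$
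At least $(1-\varepsilon/8)\Delta$ layers are typical for both sets. So $V$ gives the same results as $U$ in all layers with probability at most $e^{-(1-\varepsilon/4)\Delta j}$.

There are at most $2^d$ choices of $I$. Given $I$, we have $|V\setminus U|\le j$, so the number of choices of $V$ is at most
$$(en/j)^j\le\big(en/(\eta d)\big)^j\le e^{(1-\varepsilon/3)\Delta j}$$
for large $\Delta$. Hence some such $V$ gives the same results as $U$ with probability at most $2^de^{-\varepsilon\eta d\Delta/12}=o(1/k)$. Since $|V_r|\le|U_r|$, a union bound over $r$ completes the proof. □
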